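# How Far WIND Can Go: Sharp Group-Size Bounds for Approximating Iterative Best-of-$N$ by Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

WIND (Yang et al., 2024) approximates iterative best-of-$N$ distillation by a self-play game that uses two responses per prompt. Its approximation guarantee applies when regularization is so weak that both methods concentrate on the best responses. We determine how far the approach extends when the target is a best-of-$N$ policy. We allow any monotone rank payoff on groups of $k$ responses, any regularization strength and any constant learning rate.

An equilibrium within total variation $\varepsilon$ of best-of-$N$ exists once $k=\Theta(\log\log N)$, and for $\varepsilon>1/2$ it can be made stable. For every $\varepsilon<1/2$, however, the least group size at which self-play converges to such an equilibrium from an open set of initializations is $N^{(1+o(1))\log_2\log N}$. Matching the win rate of best-of-$N$ with a constant excess in KL divergence takes $N^{(2+o(1))\log_2\log N}$ responses. The proofs tie convergence to the complex zeros of a moment generating function and establish a sharp growth bound for such functions.

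## 1 Introduction

Best-of-$N$ (BoN) sampling aligns a language model by drawing $N$ responses and returning the one with the highest reward. Its trade-off between win rate and KL divergence is nearly optimal (Gui et al., 2024), but each answer costs $N$ generations. Distillation moves this cost to training, and iterative distillation reaches large $N$ by repeating a small step (Sessa et al., 2024).

Yang et al. (2024) interpreted iterative BoN as self-play in which the payoff is the logarithm of the win rate. Their algorithm WIND drops the logarithm. The resulting payoff can be estimated from two responses, and the exact iteration converges linearly. They bound the distance between the two limits by a multiple of $\exp(-p^\star/(4\beta))$, where $\beta$ is the regularization strength and $p^\star$ is the reference probability of the optimal responses. This bound is informative only for $\beta\lesssim p^\star$. When each response has negligible probability, it says nothing at any fixed $\beta$.

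A natural improvement is to sample $k$ responses and reward each according to its rank, since larger groups can imitate the logarithm more closely. This leads to the question:

*How many responses per prompt does WIND-type self-play need in order to converge to a good approximation of iterative BoN?*

### 1.1 Contributions

We answer this question as $N\to\infty$.

- We characterize convergence, up to a boundary case, for every continuously differentiable payoff of the win rate. It depends on whether one explicit entire function vanishes in the disc with diameter $[0,1]$ (Theorem 1).
- We prove a sharp growth bound for moment generating functions with no zeros in this disc (Theorem 2).
- We deduce the group sizes in the table below, each with a lower bound and a matching construction (Theorems 3 and 4).
- We extend the obstruction to non-monotone payoffs and to finite response sets (Propositions 2 and 3).

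| Requirement on the equilibrium | Least group size |
|---|---|
| Within total variation $\varepsilon\in(0,1)$ of BoN | $\Theta(\log\log N)$ |
| Within $\varepsilon>1/2$, and self-play converges | $\Theta(\log\log N)$ |
| Within $\varepsilon<1/2$, and self-play converges | $N^{(1+o(1))\log_2\log N}$ |
| BoN's win rate with constant excess KL, and self-play converges | $N^{(2+o(1))\log_2\log N}$ |

Thus small groups can represent BoN accurately, but every such accurate equilibrium is unstable. This happens with exact updates and perfectly transitive preferences.

### 1.2 Related work

**Best-of-$N$ and its distillation.** Beirami et al. (2024) and Gui et al. (2024) study the win rate and KL divergence of BoN. We use the continuous model of the latter. Sessa et al. (2024) introduced BOND and J-BOND. The J-BOND reward penalizes losing to both of two opponents, so it is a rank payoff with $k=3$. Our closest predecessor is Yang et al. (2024), whose update we generalize.

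**Convergence of self-play.** For payoffs linear in the opponent's policy, regularized self-play has last-iterate guarantees (Sokota et al., 2023; Munos et al., 2024; Tiapkin et al., 2025). Ota et al. (2026) give local stability conditions, and Chen et al. (2026) exhibit oscillation under cyclic preferences.

**Group payoffs.** Cai and Zheng (2026) study multi-player alignment games and note the absence of general convergence guarantees. Gao et al. (2026) compute fixed points for group-dependent rewards. In an answer-level game, Mohri et al. (2026) convert the bias of polynomial reward estimators into an approximate-equilibrium guarantee, assuming target probabilities bounded away from zero. The equilibrium formula in our Proposition 1 is known for rank-based mean field games (Bayraktar and Zhang, 2021). We know of no earlier lower bound on the group size needed for convergence to BoN.

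**Zero-free regions.** Theorem 2 is analogous to Littlewood's bound for the zeta function under the Riemann hypothesis, in the form given by Chandee and Soundararajan (2011), where $\log 2$ also appears. Two ideas come from Michelen and Sahasrabudhe (2019, 2021): combining a zero-free region with the positivity of a probability law, and using scaled Bernoulli sums as extremal examples. Our final step resembles the polynomial argument of Ankeny and Rivlin (1955). The additional difficulty here is that our disc only touches the imaginary axis, where the concentration hypothesis gives information.

**Notation.** Logarithms are natural unless a base is shown. We write $\mathrm{TV}$ for total variation distance, $\mathrm{Bin}(d,w)$ for a binomial variable, and $\operatorname{osc} g=\max g-\min g$. We set
$$\mathbb D=\{z\in\mathbb C:|z-\tfrac12|<\tfrac12\}=\{z:|z|^2<\operatorname{Re}z\}=\{z:\operatorname{Re}(1/z)>1\}.$$
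Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Win rates and iterative BoN

The exact updates act on each prompt separately, so we fix one prompt. Until Section 4.3, the reward has a continuous distribution under the reference policy $\pi_{\rm ref}$. We identify a response with its reference quantile $u\in[0,1]$. A policy is then a density $\pi$ on $[0,1]$, and $\pi_{\rm ref}\equiv1$. The win rate of response $u$ against $\pi$ is $F_\pi(u)=\int_0^u\pi$.

The BoN policy is $b_N(u)=Nu^{N-1}$. It satisfies
$$P(b_N\succ\pi_{\rm ref})=\frac N{N+1},\qquad \mathrm{KL}(b_N\|\pi_{\rm ref})=\log N-1+\frac1N.$$

Given a *link* $\phi$, a regularization strength $\beta>0$ and a learning rate $\eta>0$, consider
$$\pi_{t+1}\propto\pi_t^{1-\gamma}\,\pi_{\rm ref}^{\gamma}\exp\Big(\frac\gamma\beta\,\phi\circ F_{\pi_t}\Big),\qquad\gamma=\frac{\beta\eta}{1+\beta\eta}.\tag{1}$$
The link $\phi(w)=w$ gives exact WIND. The link $\phi=\log$ gives iterative BoN with the mixing rates of Yang et al. (2024).

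For $\phi=\log$ and $\pi_0=\pi_{\rm ref}$, substitution gives $\pi_t=b_{N_t}$ with $N_{t+1}=(1-\gamma+\gamma/\beta)N_t+\gamma$. If $\beta\le1$, the iterates collapse to the top quantile. If $\beta>1$, they converge to $b_N$ with $N=\beta/(\beta-1)$. The policies $b_N$ are therefore exactly the non-collapsed limits of iterative BoN, and we take them as targets.

### 2.2 Self-play with $k$ responses

A *$k$-response rule*, for $k\ge2$, consists of $\beta>0$ and payoffs $0\le a_0\le\dots\le a_{k-1}\le1$. A response receives $a_j$ when it beats $j$ of $k-1$ independent opponents drawn from the current policy. Squared-loss regression, as in WIND, has the conditional mean payoff as its population solution. The exact update is thus (1) with
$$\phi(w)=\mathbb E\,a_{\mathrm{Bin}(k-1,w)}.$$
The payoffs, $\beta$ and $\eta$ may all depend on the target $N$.

From now on $\phi\in C^1[0,1]$. Initial policies have the form $\pi_0\propto e^g$, with logits $g$ in the Banach space $\mathcal G=C[0,1]/\mathbb R$.

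**Definition 1.** The pair $(\phi,\beta)$ is *convergent* if, for some $\eta>0$, iteration (1) converges in total variation from every point of some nonempty open subset of $\mathcal G$.

This asks for much less than the global linear convergence of WIND.

## 3 A Spectral View of Self-Play

### 3.1 The equilibrium and its stability

Define
$$\psi(w)=-\frac{\phi(w)}\beta-\log\int_0^1e^{-\phi/\beta},\qquad H(z)=\int_0^1e^{z\psi(w)}\,dw.$$

**Proposition 1 (equilibrium).** *Iteration (1) has a unique fixed point $\pi^\star$. With $F=F_{\pi^\star}$, it is given by $\int_0^{F(u)}e^\psi=u$ and $\pi^\star=e^{-\psi\circ F}$. Moreover,*
$$\mathrm{KL}(\pi^\star\|\pi_{\rm ref})=-\int_0^1\psi,\qquad1-P(\pi^\star\succ\pi_{\rm ref})=\int_0^1we^{\psi(w)}\,dw.$$

In particular, $H(z)=\int(\pi^\star)^{1-z}\pi_{\rm ref}^z$ is the Hellinger transform of the equilibrium and the reference policy.

**Theorem 1 (convergence is governed by zeros).**

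1. *If $H$ has a zero in $\mathbb D$, then for every $\eta>0$ the initial logits from which (1) converges form a meagre set, that is, a countable union of nowhere dense sets. Hence $(\phi,\beta)$ is not convergent.*
2. *If $H$ has no zero in $\overline{\mathbb D}$, then for all small $\eta$, iteration (1) converges linearly from a neighborhood of $\pi^\star$. It also converges from $\pi_{\rm ref}$ after a suitable finite warm-up that raises the scale of the payoffs from $0$ to $1$.*

For WIND, all zeros of $H$ are purely imaginary, in agreement with its known convergence.

### 3.2 The cost of a zero-free disc

If $\pi^\star$ is close to $b_N$, then $X=\log(N\pi_{\rm ref}/\pi^\star)$ is usually of constant size under $\pi^\star$. Yet $\mathbb Ee^X=N$. A variable of size about $\log N$ can have both properties, but it must be much larger if its transform is to have no zeros in $\mathbb D$.

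**Theorem 2 (growth bound).** *Fix $A>0$ and $p>1/2$. Let $X$ be a bounded random variable with $\mathbb P(|X|\le A)\ge p$, and suppose that $M(z)=\mathbb Ee^{zX}$ has no zero in $\mathbb D$. Put $L=\log M(1)$. As $L\to\infty$,*
$$\operatorname{ess\,sup}X\ge(1-o(1))\,L\log_2L,$$
*where the error term depends only on $A$ and $p$.*

The function $p+(1-p)e^{z\lambda}$ illustrates the role of $1/2$. Its zeros nearest the origin have real part $\lambda^{-1}\log\frac p{1-p}$ and imaginary part of order $1/\lambda$. For large $\lambda$, they lie in $\mathbb D$ exactly when $p>1/2$.

## 4 Sharp Group-Size Bounds

### 4.1 Approximation in total variation

Let $k_{\rm eq}(N,\varepsilon)$ be the least $k$ for which some $k$-response rule has $\mathrm{TV}(\pi^\star,b_N)\le\varepsilon$. Let $k_{\rm conv}(N,\varepsilon)$ be the least such $k$ among convergent rules.

**Theorem 3 (threshold at one half).** *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$.*

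1. *$k_{\rm eq}(N,\varepsilon)=\Theta(\log\log N)$.*
2. *If $\varepsilon>1/2$, then $k_{\rm conv}(N,\varepsilon)=\Theta(\log\log N)$.*
3. *If $\varepsilon<1/2$, then $k_{\rm conv}(N,\varepsilon)=N^{(1+o(1))\log_2\log N}$.*

**Remark 1.** For WIND itself and $N\ge3$, the proof shows that every choice of $\beta$ gives
$$\mathrm{TV}(\pi^\star,b_N)\ge1-\frac{8\log\log N+3}{\log N}.$$

### 4.2 Win rate versus KL divergence

One may instead ask only for BoN's performance on the usual evaluation metrics.

**Theorem 4 (matching the trade-off).** *Fix $\Delta>0$. The least $k$ for which a convergent $k$-response rule satisfies*
$$P(\pi^\star\succ\pi_{\rm ref})\ge\frac N{N+1},\qquad\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le\mathrm{KL}(b_N\|\pi_{\rm ref})+\Delta\tag{2}$$
*is $N^{(2+o(1))\log_2\log N}$.*

The convergent rules constructed for Theorems 3 and 4 satisfy Theorem 1(2). Their equilibria can therefore be reached from $\pi_{\rm ref}$ with a warm-up.

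### 4.3 General links and finite response sets

**Proposition 2 (general links).** *Let $(\phi,\beta)$ be convergent, with $\phi\in C^1[0,1]$ arbitrary. If $\mathrm{TV}(\pi^\star,b_N)\le\varepsilon$ for a fixed $\varepsilon<1/2$, then*
$$\|\phi'\|_\infty/\beta\ge N^{(1-o(1))\log_2\log N}.$$
*Under (2), the same holds with $2-o(1)$ in place of $1-o(1)$. In particular, these bounds apply to $k/\beta$ for arbitrary rank payoffs in $[0,1]$.*

Now consider finitely many responses with distinct rewards, each of reference probability in $(0,\delta]$. Represent them by consecutive cells of $[0,1]$ with these lengths, and represent policies by densities constant on cells. Ties between copies of a response are broken uniformly at random. For payoffs $(0,1)$, this is exactly the finite WIND iteration.

**Proposition 3 (finite response sets).** *Fix a $k$-response rule, $\eta>0$ and $R>\operatorname{osc}\psi$. As $\delta\to0$, all fixed points of the finite iteration converge uniformly to $\pi^\star$. If $H$ has a zero in $\mathbb D$, then for small $\delta$ the finite iteration converges from only a meagre subset of $\{g:\operatorname{osc}g<R\}$.*

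Our lower bounds use convergence only through the absence of zeros in $\mathbb D$. So on all sufficiently fine finite instances, a rule below the stated group size either misses the target or generically fails to converge.

## 5 Conclusion

The accuracy and convergence guarantees of WIND cannot both be extended to the non-collapsed limits of iterative BoN using polynomially many ranked responses per prompt. The obstruction is instability, and we have determined its cost up to a factor $1+o(1)$ in the exponent.

The results are asymptotic and concern the limits of (1) with a fixed reference. They do not cover early stopping, moving anchors, supervised training on winners, or optimistic and proximal updates. The lower bounds allow convergence from exceptional initializations, and we do not claim global convergence for the constructions. The case $\varepsilon=1/2$ remains open.

## References

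- N. Ankeny and T. Rivlin. On a theorem of S. Bernstein. *Pacific J. Math.*, 1955.
- E. Bayraktar and Y. Zhang. Terminal ranking games. *Math. Oper. Res.*, 2021.
- A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.
- V. Chandee and K. Soundararajan. Bounding $|\zeta(\frac12+it)|$ on the Riemann hypothesis. *Bull. London Math. Soc.*, 2011.
- Y. Chen, Y. He, M. I. Jordan and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
- J. Gao, Y. Shi, P. Hu and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.
- L. Gui, C. Gârbacea and V. Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling. arXiv:2406.00832, 2024.
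- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.
- M. Michelen and J. Sahasrabudhe. Anti-concentration of random variables from zero-free regions. arXiv:2102.07699, 2021.
- M. Mohri, J. Schneider and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- K. Ota, T. Osa, M. Omura and T. Harada. Revisiting regularized policy optimization for stable and efficient reinforcement learning in two-player games. arXiv:2602.10894, 2026.
- P. G. Sessa et al. BOND: Aligning LLMs with best-of-N distillation. arXiv:2407.14622, 2024.
- S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.
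- D. Tiapkin et al. Proximal point Nash learning from human feedback. arXiv:2505.19731, 2025.
- T. Yang, J. Mei, H. Dai, Z. Wen, S. Cen, D. Schuurmans, Y. Chi and B. Dai. Faster WIND: Accelerating iterative best-of-N distillation for LLM alignment. arXiv:2410.20727, 2024.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

A policy is a fixed point exactly when its distribution function satisfies $F'=Ce^{-\psi(F)}$ for a constant $C$. Equivalently, $\int_0^{F(u)}e^\psi=Cu$. Since $\int_0^1e^\psi=1$, we have $C=1$, and this determines $F$. Both identities follow by substituting $w=F(u)$, using $1-P(\pi^\star\succ\pi_{\rm ref})=\int_0^1F$ for the second. ∎

### A.2 Proof of Theorem 1

We use a version of the standard argument that orbits avoid unstable fixed points (compare Lee et al., 2016).

**Lemma 1.** *Let $\mathcal U$ be open in a separable Banach space, let $\gamma\in(0,1)$, and let $T:\mathcal U\to\mathcal U$ be $C^1$. Suppose every $DT(g)$ is invertible, differs from $(1-\gamma)I$ by a compact operator, and has spectral radius above $1$. Then the points whose orbits converge in $\mathcal U$ form a meagre set.*

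*Proof.* Let $D$ be the derivative at a fixed point. Its spectrum can accumulate only at $1-\gamma$. Choose $r>1$ below its spectral radius so that the circle of radius $r$ misses the spectrum. This gives an invariant splitting $E^+\oplus E^-$ with $E^+\ne0$. In a suitable equivalent norm $\|h\|=\max(\|h^+\|,\|h^-\|)$, for some $\epsilon>0$,
$$\|Dh^+\|\ge(r+\epsilon)\|h^+\|,\qquad\|Dh^-\|\le(r-\epsilon)\|h^-\|.$$

Choose a closed ball $V$ about the fixed point on which $T-D$ is $\epsilon$-Lipschitz. If two points of $V$ have a difference $h$ with $\|h^+\|\ge\|h^-\|$, their images have a difference $h_1$ with
$$\|h_1^+\|\ge r\|h^+\|\ge\|h_1^-\|.$$
So two orbits that stay in $V$ cannot initially differ by a nonzero vector of $E^+$. The closed set $W=\{g:T^tg\in V\text{ for all }t\ge0\}$ therefore has empty interior.

By the inverse function theorem, $T$ is an open map, so every $T^{-t}(W)$ is nowhere dense. The interiors of countably many such balls cover all fixed points. Every convergent orbit eventually stays in one of them. ∎

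**Step 1: compute the spectrum.** Write $F_g$ for the distribution function of the policy with logits $g$. Iteration (1) is the $C^1$ map
$$T(g)=(1-\gamma)g-\gamma\,\psi\circ F_g$$
on $\mathcal G$. If the policies converge in total variation, then $F_{g_t}$ converges uniformly, and this recursion shows that $g_t$ converges in $\mathcal G$.

For $h\in C[0,1]$, put $G_h(w)=\int_0^w\big(h-\int_0^1h\big)$. The derivative of $F_g$ in the direction $h\circ F_g$ is $G_h\circ F_g$. Hence, at every $g$, the isometry $h\mapsto h\circ F_g$ conjugates $DT(g)$ to the same operator
$$(1-\gamma)I+\gamma K,\qquad Kh=-\psi'G_h.$$
The operator $K$ is compact by the Arzelà–Ascoli theorem.

Modulo constants, the equation $Kh=h/z$ says that $G_h'+z\psi'G_h=C$ for a constant $C$. Since $G_h(0)=0$,
$$G_h(w)=Ce^{-z\psi(w)}\int_0^we^{z\psi}.$$
A nonzero solution with $G_h(1)=0$ exists exactly when $H(z)=0$. The spectrum of $DT(g)$ is therefore
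$$\{1-\gamma\}\cup\{1-\gamma+\gamma/z:H(z)=0\}.$$
Since $H$ is positive on the real line, $DT(g)$ is invertible.

**Step 2: a zero in the disc.** A zero $z\in\mathbb D$ gives an eigenvalue with real part above $1$, for every $\gamma$. Lemma 1 and Baire's theorem prove part 1.

**Step 3: no zero in the closed disc.** In this case the spectrum of $K$ is a compact subset of $\{\operatorname{Re}\lambda<1\}$. For small $\gamma$, the spectral radius of $DT$ is below $1$, so $T$ is a local contraction in an equivalent norm.

For the warm-up, let $T_\alpha$ use the link $\alpha\phi$, with $\alpha\in[0,1]$. Its spectrum consists of the points $1-\gamma+\gamma\alpha\lambda$, with $\lambda$ in the spectrum of $K$. These lie in the open unit disc by convexity. By Proposition 1, its fixed point $g_\alpha$ depends continuously on $\alpha$, and $g_0=0$.

Each $\alpha_0$ thus has a neighborhood on which all $T_\alpha$ contract a common ball with $g_\alpha$ in its interior. By compactness there are $0=\alpha_0<\dots<\alpha_m=1$ such that $g_{\alpha_{i-1}}$ lies in the open basin of attraction of $g_{\alpha_i}$. Running each intermediate stage long enough proves part 2. ∎

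### A.3 Proof of Theorem 2

Put $\tau=\log L$ and $\Lambda=\operatorname{ess\,sup}X$. Consider a sequence of admissible variables with $L\to\infty$ and $\Lambda\le cL\tau$, for a fixed $c>0$. It suffices to prove $c\log2\ge1$.

Let $f=\log M$ on $\mathbb D$, with the branch that is real on $(0,1)$. It extends analytically near $0$ and $1$. On $[0,1]$ it is convex, with $f(0)=0$ and $f\ge-A-1$. Since $|M(z)|\le M(\operatorname{Re}z)$,
$$\operatorname{Re}f(z)\le f(\operatorname{Re}z)\le L\operatorname{Re}z\qquad(z\in\mathbb D).\tag{3}$$
Consequently $B=f/(2L-f)$ is analytic on $\mathbb D$ and satisfies
$$|B|\le\min(1,|f|/L),\qquad f=\frac{2LB}{1+B}.\tag{4}$$

**Step 1: control $f$ near zero.** We show that
$$\limsup f(L^{-a})\le0\qquad\text{for every fixed }a>0.\tag{5}$$
For $a>1$, this follows from (3). It suffices to show that (5) for $a$ implies (5) for every $b>a/2$.

Put $x=L^{-a}$ and $R=\sqrt x/2$. For large $L$ we have $(x+R)^2<x$, so the half-disc $\{|z-x|\le R,\ \operatorname{Re}z\ge x\}$ lies in $\mathbb D$. Let $p'=\mathbb P(|X|\le A)$. Uniformly on the vertical diameter,
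$$\mathbb E[e^{zX};|X|\le A]=p'+o(1),$$
$$\big|\mathbb E[e^{zX};|X|>A]\big|\le M(x)-p'+o(1)\le1-p'+o(1).$$
Thus $\operatorname{Re}M\ge2p-1-o(1)$ and $|M|\le1+o(1)$ on the diameter. There $f$ is the principal logarithm, so $f=O(1)$ and $|B|\le C/L$.

Seen from $x'=x+R/\tau$, the semicircular arc has harmonic measure $O(1/\tau)$. Since $|B|\le1$ on the arc, the two-constants theorem gives
$$|B(x')|\le(C/L)^{1-O(1/\tau)}=O(1/L).$$
By (4), $f(x')=O(1)$. For $b>a/2$ we have $L^{-b}=o(x')$, and convexity gives $f(L^{-b})\le(L^{-b}/x')f(x')=o(1)$.

**Step 2: control $f$ inside the disc.** We show that
$$|f(z)|\le L^{\operatorname{Re}z+o(1)}\qquad\text{for every fixed }z\in\mathbb D.\tag{6}$$
Put $h=f+2A+2$. On $[0,1]$ we have $h\ge h(0)/2\ge1$. Convexity and (3) give $\operatorname{Re}h(z)\le2h(x')$ whenever $\operatorname{Re}z\le x'\le1$.

Suppose the open $\delta$-neighborhood of the segment $[x,x+iy]$ lies in $\mathbb D$. The function $q=3h(x+\delta)-h$ has positive real part on this neighborhood. Carathéodory's inequality gives $|q'|\le2|q|/\delta$ on the segment. Integrating along it yields
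$$|h(x+iy)|\le6e^{2|y|/\delta}\,h(x+\delta).\tag{7}$$

Let $v=\log h$ on $[0,1]$, so that $0\le v\le\tau+1$ for large $L$. Fix $\sigma\in(0,1)$ and $\rho\in(0,1/4)$. For a uniform angle $\theta$, put
$$W=1+\kappa+\rho\cos\theta.$$
By strict concavity, we can fix $\kappa\in(0,\rho)$ so small that $\mathbb EW^\sigma<1$. Then also $\mathbb E\log W<0$.

Let $x_1=1/(1+2\rho)$. For $0<x\le x_1$, the open disc of radius $2\rho x$ about $x$ lies in $\mathbb D$. Apply subharmonicity of $\log|h|$ on the circle of radius $\rho x$, and then (7) with $\delta=\kappa x$. This gives
$$v(x)\le\mathbb E\,v(xW)+C_1,\qquad C_1=\log6+2\rho/\kappa.\tag{8}$$

Fix $a>0$ and put $x_0=L^{-a}$. By (5) and convexity, $v\le C_2$ on $[0,x_0]$ for a constant $C_2\ge0$. With $C_3=(C_1+1)/|\mathbb E\log W|$, define on $[x_0/2,1]$
$$V(x)=v(x)-C_2-(\tau+1)(x/x_1)^\sigma-C_3\log(2x/x_0).$$
We have $V\le0$ on $[x_0/2,x_0]\cup[x_1,1]$. For $x\in[x_0,x_1]$, the point $xW$ lies in $[x_0/2,1]$, and (8) gives $\mathbb EV(xW)\ge V(x)+1$. So $V$ cannot attain its maximum in $[x_0,x_1]$, and $V\le0$ everywhere.

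For fixed $x\in(0,1]$, it follows that
$$\limsup v(x)/\tau\le(x/x_1)^\sigma+C_3a.$$
Let $a\to0$, and then let $\sigma\to1$ and $\rho\to0$. We obtain $h(x)\le L^{x+o(1)}$. Now (7), with an arbitrarily small fixed $\delta$, proves (6).

**Step 3: rescale near one.** Let $\Gamma$ be the circle with diameter $[1/2,1]$. On it, $1-\operatorname{Re}s=2|1-s|^2$. For $s\in\Gamma\setminus\{1\}$, put
$$e_L(s)=\frac{\big(\tau^{-1}\log|B(s)|+1-\operatorname{Re}s\big)_+}{|1-s|^2}.$$
By (4) and (6), $0\le e_L\le2$ and $e_L\to0$ pointwise.

Fix $\zeta$ with $\operatorname{Re}\zeta<0$, and let $z_L=1+\zeta/\tau$. For large $L$ this point is inside $\Gamma$, and its distances to $\Gamma$ and to $1$ are both of order $1/\tau$. Its Poisson kernel is therefore at most $C_\zeta/(\tau|1-s|^2)$. The function $\log|B(z)|+\tau(1-\operatorname{Re}z)$ is subharmonic, so dominated convergence gives
$$\log|B(z_L)|-\operatorname{Re}\zeta\le C_\zeta\,\mathbb E_{s\sim\mathrm{Unif}(\Gamma)}\,e_L(s)\to0.$$

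By Montel's theorem, along a subsequence $B(1+\zeta/\tau)$ converges locally uniformly on the left half-plane. The limit has modulus at most $e^{\operatorname{Re}\zeta}$. By (4), $f(1+\zeta/\tau)/L$ converges there to an analytic function $\Phi$, real on the negative axis, with
$$|\Phi(\zeta)|\le\frac{2e^{\operatorname{Re}\zeta}}{1-e^{\operatorname{Re}\zeta}}.\tag{9}$$
Since $f(1)=L$ and $f'\le\Lambda$ on $[0,1]$, we also have
$$\Phi(\xi)\ge1+c\xi\qquad(\xi<0).\tag{10}$$

**Step 4: bound the derivative of the limit.** Fix $\xi<0$. For large $L$, the function
$$L^{-1}\log|M(1+\zeta/\tau)|-c(\operatorname{Re}\zeta-\xi)$$
is subharmonic and at most $1$ on $\{\operatorname{Re}\zeta\ge\xi\}$. This uses $M(x)\le e^L$ on $[0,1]$ and $M(1+t)\le e^{L+t\Lambda}$ for $t\ge0$. The function is therefore at most the Poisson integral of its values on the line $\operatorname{Re}\zeta=\xi$.

Let $P_t$ be the Poisson kernel of a half-plane at distance $t$ from its boundary. For $0<t<|\xi|$ and real $y$, Fatou's lemma gives
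$$\operatorname{Re}\Phi(\xi+t+iy)-ct\le\int P_t(y-y')\operatorname{Re}\Phi(\xi+iy')\,dy'=\operatorname{Re}\Phi(\xi-t+iy).$$
The equality holds because $\operatorname{Re}\Phi$ is bounded and harmonic to the left of the line. Letting $t\to0$ shows that $\operatorname{Re}\Phi'\le c/2$ throughout the left half-plane.

**Step 5: extract the constant.** By Step 4, $S=\Phi'/(c-\Phi')$ satisfies $|S|\le1$, and $|c-\Phi'|\ge c/2$. By (9) and Cauchy's estimate, $|\Phi'(\zeta)|=O(e^{\operatorname{Re}\zeta})$ for $\operatorname{Re}\zeta\le-2$. Hence $e^{-\zeta}S(\zeta)$ is bounded on the left half-plane, and its modulus has upper limit at most $1$ on the imaginary axis. The Phragmén–Lindelöf principle gives $|S(\zeta)|\le e^{\operatorname{Re}\zeta}$.

On the negative axis, therefore,
$$\Phi'(\xi)=\frac{cS(\xi)}{1+S(\xi)}\le\frac{ce^\xi}{1+e^\xi}.$$
Integrating from $-\infty$ gives $\Phi(\xi)\le c\log(1+e^\xi)$. Comparing with (10) as $\xi\to0$ yields $1\le c\log2$. ∎

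### A.4 Proofs of Theorems 3 and 4

Put $L=\log N$ and $d=k-1$. Let $X=\psi(w)+L$ with $w$ uniform on $[0,1]$, and let $\Lambda=\max X$. Then $M(z)=\mathbb Ee^{zX}=N^zH(z)$, so $\log M(1)=L$.

**Lemma 2 (distance to BoN).**

(a) *For every $A>0$, $\ \mathbb P(|X|\le A)\ge1-\mathrm{TV}(\pi^\star,b_N)-3e^{-A/2}$.*

(b) *If $|\psi(w)+\log(Nw)|\le\delta$ on $[\theta,1]$, then $\mathrm{TV}(\pi^\star,b_N)\le\theta+2\delta+1/N$.*

*Proof.* (a) The variable $X$ has the law of $\log(N/\pi^\star(u))$ for $u\sim\pi^\star$. The function $\min(\pi^\star,b_N)$ has integral $1-\mathrm{TV}(\pi^\star,b_N)$. The set $\{\pi^\star>e^AN\}$ has length at most $e^{-A}/N$, so it contributes at most $e^{-A}$. The set $\{\pi^\star<e^{-A}N\}$ contributes at most $\int\sqrt{e^{-A}Nb_N}\le2e^{-A/2}$. The remainder is at most $\mathbb P(|X|\le A)$.

(b) Let $\tilde b(u)=Ne^{-N(1-u)}$. When $w=F(u)\ge\theta$,
$$N(1-u)=N\int_w^1e^\psi\le e^\delta\log(1/w),\qquad\pi^\star(u)\le e^\delta Nw.$$
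Hence $\tilde b/\pi^\star\ge e^{-\delta}w^{e^\delta-1}$ there, and
$$\int\min(\pi^\star,\tilde b)\ge\int_\theta^1e^{-\delta}w^{e^\delta-1}\,dw\ge e^{-2\delta}(1-\theta)\ge1-\theta-2\delta.$$
Both $\tilde b$ and $b_N$ are at least $Nu^N$. So replacing $\tilde b$ by $b_N$ loses at most $\int(\tilde b-Nu^N)\le1/N$. ∎

**Lemma 3 (large peaks need large groups).** *If a $k$-response rule has $\psi(1/2)+L\ge-A$ and $\Lambda+A\ge1$, then*
$$k\ge\frac{e^{\Lambda-L-1}}{2(\Lambda+A)}.$$

*Proof.* Monotonicity of the payoffs gives $\psi(0)=\Lambda-L$ and
$$\psi(0)-\psi(w)=\sum_jc_j\,\mathbb P(\mathrm{Bin}(d,w)>j),\qquad c_j\ge0.$$
For $w\le1/2$, obtain $\mathrm{Bin}(d,w)$ by keeping each success of $\mathrm{Bin}(d,1/2)$ with probability $2w$. The conditional probability of keeping any success is at most $2dw$. Therefore
$$\psi(0)-\psi(w)\le2dw\,\big(\psi(0)-\psi(1/2)\big)\le2dw(\Lambda+A).$$
Thus $\psi\ge\Lambda-L-1$ on an interval of length $1/(2d(\Lambda+A))$. Now use $\int e^\psi=1$. ∎

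Both constructions use the following recipe. Given a nonincreasing $Q:[0,1]\to[0,\infty)$ with $Q(0)>0$, take
$$a_j=1-\frac{Q(j/d)}{Q(0)},\qquad\beta=\frac1{Q(0)}.\tag{11}$$
Let $Q_d(w)=\mathbb E\,Q(\mathrm{Bin}(d,w)/d)$ be the Bernstein polynomial of $Q$. This rule has $\psi=Q_d-\log\int e^{Q_d}$, and $H$ has the same zeros as $\int e^{zQ_d}$.

**Step 1: the lower bound for equilibria.** Remez's inequality (Borwein and Erdélyi, 1995) implies that a real polynomial $P$ of degree at most $d$ satisfies
$$\max_{[0,1]}|P|\le(4/|E|)^d\sup_E|P|$$
for every $E\subset[0,1]$ of positive measure. Apply it to $X$, whose maximum is at least $L$, with $E=\{|X|\le A\}$. By Lemma 2(a),
$$1-\mathrm{TV}(\pi^\star,b_N)\le4(A/L)^{1/d}+3e^{-A/2}.$$
Choosing $3e^{-A/2}=(1-\varepsilon)/2$ shows that distance at most $\varepsilon$ requires $d=\Omega(\log L)$. Choosing $d=1$ and $A=2\log L$ gives Remark 1.

**Step 2: a construction with small groups.** Fix $0<\theta_0<\theta_1<\varepsilon$, with $\theta_0>1/2$ if $\varepsilon>1/2$. Use (11) with
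$$Q(w)=-\log\max(w,\theta_1)+\lambda\,\mathbf 1\Big\{w\le\frac{\theta_0+\theta_1}2\Big\},\qquad d=\Big\lceil\frac{4\log L}{(\theta_1-\theta_0)^2}\Big\rceil.$$
By Hoeffding's inequality, the Bernstein polynomial of the indicator is within $L^{-2}$ of it outside $(\theta_0,\theta_1)$. So for large $L$, the integral $\int e^{Q_d}$ is below $N$ at $\lambda=0$ and above $N$ at $\lambda=2L$. Choose $\lambda\in[0,2L]$ to make it equal to $N$.

The Bernstein polynomials of the continuous term converge uniformly. Hence $Q_d(w)=-\log w+o(1)$ uniformly on $[\theta_1,1]$, and Lemma 2(b) gives $\mathrm{TV}(\pi^\star,b_N)\le\theta_1+o(1)<\varepsilon$.

Also $Q_d\le Q(0)$ everywhere, and $Q_d=Q(0)-o(1)$ uniformly on $[0,\theta_0]$. For $z\in\overline{\mathbb D}$, this gives
$$\Big|\int_0^1e^{z(Q_d-Q(0))}\Big|\ge\theta_0-(1-\theta_0)-o(1).$$
If $\varepsilon>1/2$, the right side is positive and Theorem 1(2) applies. Together with Step 1, this proves parts 1 and 2 of Theorem 3.

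**Step 3: the lower bound for $\varepsilon<1/2$.** For a convergent rule, $M$ has no zero in $\mathbb D$ by Theorem 1. Lemma 2(a) gives constants $A$ and $p>1/2$, depending only on $\varepsilon$, with $\mathbb P(|X|\le A)\ge p$. By Theorem 2,
$$\Lambda\ge(1-o(1))L\log_2L.\tag{12}$$
Since $\psi$ is nonincreasing and $p>1/2$, we have $\psi(1/2)+L\ge-A$. Lemma 3 now gives $\log k\ge(1-o(1))L\log_2L$.

**Step 4: the lower bound under (2).** By Proposition 1, conditions (2) imply $\mathbb E[we^X]\le1$ and $\mathbb EX\ge-\Delta$. For $0<x<1/2$, the Jensen and Hölder inequalities give
$$e^{-\Delta}\le M(x)\le\big(\mathbb E\,w^{-x/(1-x)}\big)^{1-x}\le\frac1{1-2x}.$$
Fix $0<a<a'<1/2$, and let $\mathbb P_a$ have density $e^{aX}/M(a)$. Then
$$\mathbb P_a(|X|>A)\le e^\Delta\Big(e^{-aA}+\frac{e^{-(a'-a)A}}{1-2a'}\Big)\le\frac14$$
for a large constant $A$.

Under $\mathbb P_a$, the variable $(1-a)X$ has transform $M(a+(1-a)z)/M(a)$. It has no zero in $\mathbb D$, since $a+(1-a)\mathbb D\subset\mathbb D$. Its logarithm at $z=1$ is $L+O(1)$. Theorem 2 gives $(1-a)\Lambda\ge(1-o(1))L\log_2L$. As $a<1/2$ is arbitrary,
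$$\Lambda\ge(2-o(1))L\log_2L.\tag{13}$$

Finally,
$$\mathbb E|X|=2\mathbb EX_+-\mathbb EX\le8M(1/4)+\Delta\le16+\Delta.$$
Monotonicity then gives $\psi(1/2)+L\ge-2(16+\Delta)$, and Lemma 3 proves the lower bound in Theorem 4.

**Step 5: a zero-free distribution.** Let $\nu=1$ for Theorem 3 and $\nu=2$ for Theorem 4. Define $s$, $n$ and $q$ by
$$s=\nu\log L+\sqrt{\log L},\qquad n=\Big\lceil\frac L{\log(2-1/s)}\Big\rceil,\qquad s(1+q)^n=N.$$
For large $N$ we have $0<q<1-1/s$. Moreover,
$$q\to1,\qquad n^\nu e^{-s}\to0,\qquad ns=(\nu+o(1))L\log_2L.$$

Let $Y$ have density
$$\varrho(x)=c\binom njq^je^{-x}\qquad\text{for }js\le x<(j+1)s,\quad j=0,\dots,n.$$
The normalizer satisfies $c^{-1}=(1-e^{-s})(1+qe^{-s})^n\to1$. With $\omega=1-z$,
$$M_Y(z)=\mathbb Ee^{zY}=c\,\frac{1-e^{-\omega s}}\omega\,(1+qe^{-\omega s})^n,\qquad M_Y(1)=cN.$$

For $z\in\overline{\mathbb D}$, we have $|\omega|^2\le\operatorname{Re}\omega\le1$. If $|\omega|\le1/s$, the power series shows that the fraction has modulus at least $(3-e)s$. Otherwise its modulus is at least $1-e^{-s|\omega|^2}\ge1/(2s)$. Also $|1+qe^{-\omega s}|\ge1-q\ge1/s$. Hence
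$$|M_Y(z)|\ge\frac c2\,s^{-n-1}\qquad(z\in\overline{\mathbb D}).\tag{14}$$

**Step 6: realize it by rank payoffs.** Define the decreasing quantile function $Q$ by $\mathbb P(Y>Q(w))=w$, with values in $[0,(n+1)s]$. It is continuous and piecewise $C^1$, and $\int e^{zQ}=M_Y(z)$.

At $x=Q(w)$, we have $w\le c2^ne^{-x}$ and $|Q'(w)|\le e^x/(cq^n)$. Thus
$$\sqrt w\,|Q'(w)|\le R:=c^{-1/2}2^{n/2}q^{-n}e^{(n+1)s/2}=e^{(1/2+o(1))ns}.$$
For $w>0$, it follows that
$$|Q(w')-Q(w)|\le2R\,|\sqrt{w'}-\sqrt w|\le2R\,|w'-w|/\sqrt w.$$
Since $\mathbb E|\mathrm{Bin}(d,w)/d-w|\le\sqrt{w/d}$, we get $\|Q_d-Q\|_\infty\le2R/\sqrt d$.

Set $\delta=s^{-n-1}/(8N)$ and
$$d=\lceil(2R/\delta)^2\rceil=e^{(1+o(1))ns}=N^{(\nu+o(1))\log_2\log N}.$$
Then $\|Q_d-Q\|_\infty\le\delta$. On $\overline{\mathbb D}$,
$$\Big|\int e^{zQ_d}-M_Y(z)\Big|\le(e^\delta-1)M_Y(1)\le\frac c4\,s^{-n-1}.$$
By (14), the function $H$ of rule (11) has no zero in $\overline{\mathbb D}$, so the rule is convergent. It satisfies $\psi=Q-L+o(1)$ uniformly on $[0,1]$.

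**Step 7: check the targets.** For $x\le s$, we have $\mathbb P(Y>x)=1-c(1-e^{-x})$. Since $c\to1$, it follows that $Q(w)\to-\log w$ uniformly on $[\theta,1]$ for each fixed $\theta>0$. Lemma 2(b) gives $\mathrm{TV}(\pi^\star,b_N)\to0$. Taking $\nu=1$ completes Theorem 3.

Now take $\nu=2$. Fatou's lemma gives $\int Q\ge1-o(1)$, so
$$\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le L-1+o(1).$$
On the block $[js,(j+1)s)$,
$$\varrho(x)e^x\le cn^j,\qquad\mathbb P(Y>x)\le c\big(n^je^{-x}+2(ne^{-s})^{j+1}\big).$$
Summing over blocks,
$$\int_0^1we^{Q(w)}dw=\int\varrho(x)e^x\,\mathbb P(Y>x)\,dx\le c^2(1+2sne^{-s})\sum_{j\ge0}(n^2e^{-s})^j=1+o(1).$$
Hence $1-P(\pi^\star\succ\pi_{\rm ref})\le(1+o(1))/N$. Running the construction with $e^{\Delta/2}N$ in place of $N$ gives both conditions in (2) for large $N$, with the same asymptotic exponent for $k$. This completes Theorem 4. ∎

### A.5 Proof of Proposition 2

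The proofs of (12) and (13) use neither monotonicity nor the polynomial form of $\phi$. Since $e^\psi$ has integral $1$, it equals $1$ somewhere. Therefore
$$e^{\Lambda-L}-1\le\int_0^1|\psi'|e^\psi\le\|\phi'\|_\infty/\beta.$$
This proves both bounds. For rank payoffs in $[0,1]$, differentiating the Bernstein polynomial gives $\|\phi'\|_\infty\le k-1$. ∎

### A.6 Proof of Proposition 3

Let $J_i$ be the cell of response $i$, and put $I_i=F_g(J_i)$. With random tie-breaking, the expected payoff of response $i$ is the average of $\phi$ over $I_i$. The finite iteration is therefore the map $T$ followed by averaging on the cells $J_i$. It preserves $\mathcal U=\{g:\operatorname{osc}g<R\}$. If its policies converge, its logits converge to a fixed point, which has oscillation at most $\operatorname{osc}\psi$ and so lies in $\mathcal U$. For $g\in\mathcal U$, every $I_i$ has length at most $e^R\delta$.

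**Step 1: locate the fixed points.** A fixed point satisfies $\pi=C\exp(-\psi\circ F_\pi+O(\delta))$ uniformly. Integration gives
$$\int_0^{F_\pi(u)}e^\psi=Cu\,(1+O(\delta)).$$
Hence $C=1+O(\delta)$, and $F_\pi\to F_{\pi^\star}$ and $\pi\to\pi^\star$ uniformly.

**Step 2: transfer the instability.** Let $A_g$ be the operator that averages on the intervals $I_i$. As in Appendix A.2, the Jacobian at $g$ is conjugate to $(1-\gamma)I+\gamma A_gK$, restricted to step functions on these intervals.

Regard $K$ as an operator on $L^\infty[0,1]$ modulo constants. The eigenvalue calculation is unchanged. The functions $\psi'G_h$ with $\|h\|_\infty\le1$ are equicontinuous, so $\|A_gK-K\|\to0$ as $\delta\to0$, uniformly over $g\in\mathcal U$.

Invertibility and isolated eigenvalues persist under small perturbations in operator norm. So for small $\delta$, the operator $(1-\gamma)I+\gamma A_gK$ is invertible, and $A_gK$ has an eigenvalue with real part above $1$. The eigenvector lies in the range of $A_g$, so it is a step function. Every finite Jacobian on $\mathcal U$ is therefore invertible and has spectral radius above $1$. Lemma 1 completes the proof. ∎
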